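\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\Bs}{B^{\mathrm{SDP}}}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\obj}{obj}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\Cp}{cap}

\title{Sharp Asymptotics of Global SDP Bounds for Random Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the large-width limit of the semidefinite programming (SDP) bound on the maximum of a random ReLU network over a ball or a cube. For Xavier initialization and radius $\varepsilon$, Soletskyi and Dalrymple proved the estimates $O(1+\varepsilon)$ on the ball and $O(\varepsilon\sqrt d)$ on the cube, with constants that grow exponentially in the depth $L$. We prove that the normalized bound converges almost surely at every depth, and we give a variational formula for its limit. With $\tau=\varepsilon(2/3)^{L/2}$, the bound has order $\varepsilon6^{-L/2}+\min(\tau,\tau^{4/3})$ on the ball and $\tau\sqrt d$ on the cube. These estimates are two-sided, and their constants do not depend on the depth or the radius.
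\end{abstract}

\section{Introduction}

A safety certificate for a neural network often has to hold on a large input region. The SDP relaxation of Raghunathan, Steinhardt and Liang~\cite{RSL} provides such certificates in polynomial time. Soletskyi and Dalrymple~\cite{SD} used it to train certified classifiers. Their method worked well on Euclidean balls and deteriorated with dimension on cubes, which raises the question of how large the SDP bound really is.

For random networks, the estimates in these papers rest on operator norms. Proposition~1 of~\cite{RSL} treats one hidden layer with sign weights. Theorem~2.1 of~\cite{SD}, the closest result to ours, treats $L$ hidden layers. It gives $O(1+\varepsilon)$ on the ball and $O(\varepsilon\sqrt d)$ on the cube, with constants of order $(4/3)^{L/2}$ and no lower bound. Other work finds conditions under which the relaxation is exact~\cite{Zhang,AKY}, builds scalable verifiers from it~\cite{Chiu}, or estimates the true Lipschitz constant of a random network~\cite{Dirksen}.

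Exact limits are known for SDPs on random graphs and constraint satisfaction problems~\cite{MS,MOSW}. For convex programs with Gaussian data, they often follow from Gordon's comparison~\cite{Gordon,TOH}, which has recently been extended to matrix variables~\cite{matrix}. The verification SDP is not of this form. In terms of its Gram vectors it is non-convex, its rank is unbounded, and its constraints chain together several non-Gaussian matrices.

We find the exact limit of the bound for every depth, aspect ratio and radius (Theorem~\ref{thm:limit}), and then its order in depth and radius (Theorem~\ref{thm:order}). The additive constant in the estimate of~\cite{SD} disappears, and exponential growth in depth becomes exponential decay. On the cube, we show that the gap between the bound and the true maximum has order $\sqrt d$ for random networks of the shape used in~\cite{SD} (Corollary~\ref{cor:gap}).

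\section{Preliminaries}
This section fixes the random model and writes the relaxation in vector form.

\subsection{Setup}
The network is $f(x_0)=W_{L+1}x_L+b_{L+1}$, where $x_l=\relu(W_lx_{l-1}+b_l)$ for $1\le l\le L$. The layer sizes are $n_0=d$ and $n_1=\dots=n_L=h$. The input region is $\|x_0\|_p\le\varepsilon$ with $p\in\{2,\infty\}$. We fix $L\ge1$ and $\varepsilon>0$, and let $d\to\infty$ with $\sqrt{h/d}\to\rho\in(0,\infty)$. Put $\rho_1=\rho$ and $\rho_l=1$ for $l\ge2$.

All parameters are independent. Entries of $W_l$ are distributed as $a/\sqrt{n_{l-1}}$, and entries of $b_l$ as $b/\sqrt{n_{l-1}}$. Each of $a,b$ is a Lipschitz function of a standard normal variable, with $\E a=0$ and $\E a^2=\sigma^2>0$. This covers Gaussian and uniform laws. As in~\cite{SD}, \emph{Xavier initialization} means that $a$ and $b$ are uniform on $[-1,1]$, so that $\sigma^2=1/3$.

\subsection{SDP bound in vector form}
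Write the matrix variable of the SDP in~\cite{SD} as a Gram matrix, following~\cite{RSL}. The constant $1$ becomes the first basis vector $e$ of some $\R^k$. Neuron $i$ of layer $l$ becomes a vector $x_{l,i}\in\R^k$, with pre-activation $y_{l,i}=\sum_j(W_l)_{ij}x_{l-1,j}+b_{l,i}e$. Write $x^e=x\cdot e$ and
\[
K(y)=\{x:\ x\cdot(x-y)\le0,\ \ x^e\ge\max(0,y^e)\}.
\]
Then $\Bs$ is the maximum of $\sum_i(W_{L+1})_ix_{L,i}^e+b_{L+1}$ over all $k$, subject to $x_{l,i}\in K(y_{l,i})$ and an input constraint. The latter is $\sum_j|x_{0,j}|^2\le\varepsilon^2$ for $p=2$ and $\max_j|x_{0,j}|\le\varepsilon$ for $p=\infty$.

The original program requires $x\cdot(x-y)=0$. This gives the same value. Indeed, adding a multiple of a new orthogonal direction to one neuron restores its equality and changes neither the objective nor any other constraint. The choice $k=1$ gives the true maximum of $f$. We denote the gap by $\Delta=\Bs-\max f$.

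\section{Methods}
Here we define the limiting problem and outline how it is connected to the SDP.

\subsection{Variational problem}
Take independent $a,b,U,G,H$, where $U\sim\mathcal N(0,1)$ and $G,H\sim\mathcal N(0,I_k)$. If $p=\infty$, replace $b$ by $0$. A \emph{design} of rank $k$ consists of square-integrable $\R^k$-valued functions $x_0,\dots,x_L,u_1,\dots,u_L$ of these variables, with $\E u_lu_l^T=I_k$. Its pre-activations are
\begin{equation}\label{eq:design}
y_l=\sigma\rho_l\,(\E x_{l-1}x_{l-1}^T)^{1/2}\,G+\sigma\,\E[x_{l-1}H^T]\,u_l+\rho_l\,b\,e .
\end{equation}
Define
\begin{equation}\label{eq:V}
V_{p,k}=\sup\big\{\E[a\,x_L^e]:\ \|x_0\|_{L^p}\le\varepsilon,\ \ x_l\in K(y_l)\text{ a.s. for }1\le l\le L\big\},\qquad V_p=\sup_kV_{p,k}.
\end{equation}
Each layer is thus represented by one random neuron, and consecutive layers interact through two $k\times k$ matrices. The first term of \eqref{eq:design} is the field produced by activations that are independent of $W_l$. The second is the gain from adapting them to $W_l$.

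\subsection{Proof scheme}
For Gaussian weights, we couple the network to a single infinite network. The coupling uses Gaussian conditioning as in~\cite{Bolthausen,Lu}, and the limiting operator has the form familiar from tensor programs~\cite{Yang}.

For the lower bound, we run an iteration of Bolthausen's type~\cite{Bolthausen} on a design. The iteration need not converge. We store its fluctuations in additional Gram coordinates, using signed block sums, and obtain a nearly feasible point in either case. For the upper bound, we split an SDP solution into a part visible in the infinite network and a remainder. A conditional Sudakov--Fernique comparison, an idea used in~\cite{Celentano}, shows that a design can reproduce the remainder.

We pass to general weights by rank reduction and Lindeberg's method, as in~\cite{MS}. This requires near-optimal solutions with bounded coordinates, which we obtain from concentration and the minimax theorem.

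\section{Results}

\begin{theorem}\label{thm:limit}
Almost surely, $\Bs\to V_2$ if $p=2$, and $\Bs/\sqrt d\to V_\infty$ if $p=\infty$. Moreover, $0\le V_p-V_{p,k}\le C/\sqrt k$ with $C$ independent of $k$.
\end{theorem}

For Xavier initialization, we evaluate the limit up to constant factors. Put
\[
\tau=\varepsilon(2/3)^{L/2},\qquad\varphi(t)=\min(t,t^{4/3}).
\]
In the next two statements, $C$ and the constants in $\asymp$ depend on $\rho$ only.

\begin{theorem}\label{thm:order}
Under Xavier initialization, the following hold for all $L\ge1$ and $\varepsilon>0$.
\begin{enumerate}
\item $V_2\asymp\varepsilon6^{-L/2}+\varphi(\tau)$, and $|V_2-\varepsilon6^{-L/2}/\sqrt3|\le C\varphi(\tau)$.
\item $V_\infty\asymp\tau$.
\item If $L=1$ and $\rho^2\ge4\pi$, then $V_\infty=\frac{\varepsilon}{2\sqrt3}\big(\frac\rho4+\frac1{\sqrt6}\big)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:gap}
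Under Xavier initialization, the following hold almost surely.
\begin{enumerate}
\item If $p=2$, then $\limsup\Delta\le C\varphi(\tau)$.
\item If $p=\infty$, $L\ge2$ and $\rho^2\ge3$, then $\tau/100\le\liminf\Delta/\sqrt d\le\limsup\Delta/\sqrt d\le C\tau$.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:limit} is proved in Appendix~\ref{app:limit}, and the other two statements in Appendix~\ref{app:order}. Table~\ref{tab} lists the resulting regimes.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Region & Upper bound from the proof in~\cite{SD} & True order as $d\to\infty$\\ \hline
Ball, $\tau\le8^{-L}$ & $(1+\varepsilon)(4/3)^{L/2}$ & $\varepsilon\,6^{-L/2}$\\
Ball, $8^{-L}\le\tau\le1$ & $(1+\varepsilon)(4/3)^{L/2}$ & $\varepsilon^{4/3}(2/3)^{2L/3}$\\
Ball, $\tau\ge1$ & $(1+\varepsilon)(4/3)^{L/2}$ & $\varepsilon\,(2/3)^{L/2}$\\
Cube & $\varepsilon\sqrt d\,(4/3)^{L/2}$ & $\varepsilon\sqrt d\,(2/3)^{L/2}$\\ \hline
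\end{tabular}
\caption{Order of $\Bs$ under Xavier initialization}\label{tab}
\end{table}

\section{Discussion}
On the ball, the gap is $O(\varepsilon^{4/3})$, so the relaxation is exact to first order in the radius at every depth. On the cube, Corollary~\ref{cor:gap} covers the architecture $L=2$, $h=3d$ trained in~\cite{SD}. Those authors suspected that a growing gap was behind their difficulties on cubes. The corollary proves that the gap grows already at initialization.

Our results have three limitations. We have not reduced \eqref{eq:V} to a closed form in general. The width tends to infinity at fixed depth. Finally, we study the relaxation of~\cite{SD} on untrained networks, without the intermediate interval bounds that~\cite{RSL} adds.

\section{Conclusion}
The normalized global SDP bound of a wide random ReLU network has a deterministic limit, given by \eqref{eq:V}. For Xavier initialization, this limit is now known up to constant factors in both depth and radius. A natural next step is to describe the near-optimal designs.

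\appendix
\section{Proof of the limit formula}\label{app:limit}

Both appendices rely on the following standard facts.
\begin{itemize}
\item \emph{Concentration}~\cite{Vershynin}. A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/2)$. In our model, all $W_l$ and $b_l$ have norm at most a constant, with probability at least $1-C\exp(-cd)$.
\item \emph{Sudakov--Fernique}~\cite{AT}. Suppose two continuous Gaussian processes on a compact set have the same means and variances. If the first has larger covariances, then its expected maximum is smaller.
\item \emph{Lindeberg}~\cite{Chatterjee}. Replace $m$ independent arguments of $F$ by others with the same first two moments. If all third absolute moments are bounded, then $\E F$ changes by $O(m\max_i\sup|\partial_i^3F|)$.
\item \emph{Contraction}~\cite{LT}. For independent uniform signs $s_i$ and a bounded set $T\subset\R^m$, we have $\E\sup_{t\in T}\sum_is_i\relu(t_i)\le\E\sup_{t\in T}\sum_is_it_i$.
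\end{itemize}

\subsection{Stability of the relaxation}
An \emph{operator network} consists of probability spaces $\Omega_0,\dots,\Omega_L$, bounded operators $A_l:L^2(\Omega_{l-1})\to L^2(\Omega_l)$, biases $\beta_l\in L^2(\Omega_l)$ and an output weight $a\in L^2(\Omega_L)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L^2$ norms and inner products.

A \emph{configuration} of rank $k$ is a tuple of functions $x_l\in L^2(\Omega_l;\R^k)$. We put $y_l=A_lx_{l-1}+\beta_le$, $y_0=0$ and $\obj(x)=\langle a,x_L^e\rangle$. Its error is
\[
\err(x)=\dist_{L^2}\big(x_0,\{\|\cdot\|_{L^p}\le\varepsilon\}\big)+\sum_{l\ge1}\|\dist(x_l,K(y_l))\|.
\]
The configuration is \emph{feasible} if $\err(x)=0$. Let $\val_k$ be the supremum of $\obj$ over feasible configurations of rank $k$, and let $\val=\sup_k\val_k$. In this appendix, constants may depend on $L$, $\varepsilon$, the random model and a bound on the norms of $A_l,\beta_l,a$. They do not depend on $d$ or $k$.

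\begin{lemma}\label{lem:stable}
\begin{enumerate}
\item The map $y\mapsto K(y)$ is $1$-Lipschitz in Hausdorff distance. If $x^e\ge\max(0,y^e)$, then $\dist(x,K(y))^2\le(x\cdot(x-y))_+$.
\item Feasible configurations satisfy $\|x_l\|\le C$. Every configuration is within $C\err(x)$ of a feasible one of the same rank. In particular, the feasible set and the values are $C$-Lipschitz in $(A_l,\beta_l,a)$.
\item $\val-\val_k\le C/\sqrt k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We have $x\in K(y)$ exactly when $2x-y$ lies in $\Cp(y)=\{r:|r|\le|y|,\ r^e\ge|y^e|\}$. It suffices to show that $\Cp$ is $1$-Lipschitz, which is clear for $k=1$. Let $\theta\in[0,\pi/2]$ be the angle between $y$ and the line $\R e$. For $k\ge2$, the cap is the convex hull of the points $|y|(e\cos\phi+v\sin\phi)$, where $0\le\phi\le\theta$ and $v\perp e$ is a unit vector. Given $y'$ with angle $\theta'$, replace $|y|$ by $|y'|$ and $\phi$ by $\min(\phi,\theta')$. The squared displacement is at most $|y|^2+|y'|^2-2|y||y'|\cos(\theta-\theta')\le|y-y'|^2$.

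For the second claim, suppose $t=x\cdot(x-y)>0$. Then $(2x-y,0)$ lies in the cap of $(y,2\sqrt t)\in\R^{k+1}$. It is therefore within $2\sqrt t$ of the cap of $(y,0)$. Drop the last coordinate and divide by two.

(2) The norm bound follows from $|x|\le|y|$ on $K(y)$. To repair $x$, project $x_0$ onto the input set. Then, layer by layer, replace $x_l$ by its nearest point $x_l'$ in $K(y_l')$. By (1),
\[
\|x_l-x_l'\|\le\|\dist(x_l,K(y_l))\|+\|A_l\|\,\|x_{l-1}-x_{l-1}'\|.
\]

(3) Let $x$ be feasible. We may assume $k\ge3$. Let $\Psi$ fix $e$ and map $e^\perp$ to $\R^{k-1}$ by a matrix with independent $\mathcal N(0,1/(k-1))$ entries. Fix a neuron. On the span of $e,x_l,y_l$, the map $\Psi$ differs from its polar factor by an operator whose norm has mean square $O(1/k)$. The polar factor is an isometry fixing $e$, so it preserves the constraints. Hence $\E\err(\Psi x)\le C/\sqrt k$, while $\obj(\Psi x)=\obj(x)$. Now apply (2).
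\end{proof}

Call $x$ \emph{admissible} if $x_l^e\ge\max(0,y_l^e)$ for $l\ge1$. Put $Q_l(x)=x_l\cdot(x_l-y_l)$ for $0\le l\le L$. The \emph{defect} of a tuple $Q$ of scalar functions is
\[
\dfc(Q)=\sum_{l\ge1}\int(Q_l)_++\begin{cases}(\int Q_0-\varepsilon^2)_+,&p=2,\\ \int(Q_0-\varepsilon^2)_+,&p=\infty.\end{cases}
\]
It is $1$-Lipschitz in $L^1$. By Lemma~\ref{lem:stable}(1), admissible configurations satisfy
\begin{equation}\label{eq:defect}
\err(x)\le C\sqrt{\dfc(Q(x))}.
\end{equation}

The finite network is an operator network with uniform measure on the neurons of each layer. Take $A_l=\sqrt{n_l/n_{l-1}}\,W_l$ and $a=\sqrt h\,W_{L+1}^T$. Take $\beta_l=\rho_l\sqrt{n_{l-1}}\,b_l$ if $p=2$, and $\beta_l=0$ if $p=\infty$. Write $B=\val$ and $B^{(1)}=\val_1$ for this network. Rescale layer $l$ of the original problem by $\sqrt{n_l}$ if $p=2$, and by $\sqrt{n_l/d}$ if $p=\infty$. Lemma~\ref{lem:stable}(2) then shows that $B$ and $B^{(1)}$ almost surely differ by $o(1)$ from $\Bs$ and $\max f$, both divided by $\sqrt d$ when $p=\infty$.

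Let $\mathcal E$ be the event that all $A_l,\beta_l,a$ have norm at most a large constant. These data are $C/\sqrt d$-Lipschitz functions of the underlying normal variables. Suppose $Z$ is $C$-Lipschitz in the data on $\mathcal E$, and let $\mu(Z)$ be the mean of its largest Lipschitz extension with the same constant. Then
\begin{equation}\label{eq:conc}
\mathbb P(\mathcal E^c)\le C\exp(-cd),\qquad\mathbb P\big(\mathcal E\cap\{|Z-\mu(Z)|>t\}\big)\le2\exp(-cdt^2).
\end{equation}
Relabelling neurons within layers does not change $\mu(Z)$. By Borel--Cantelli, the convergence in Theorem~\ref{thm:limit} will follow once we prove $\mu(B)\to V:=V_p$.

\subsection{The limit network}
Let $\Omega$ carry independent standard normal coordinates $N_t,G_t,H_t$ for $t\ge1$. Realize $a$ and $b$ as functions of $N_1$ and $N_2$, and put $U=N_3$. Let $\mathcal G$ and $\mathcal H$ be the closed linear spans of the $G_t$ and of the $H_t$.

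An \emph{isometric network} has $\Omega_l=\Omega$, biases $\rho_lb$, output weight $a$ and operators $\sigma(\rho_l\cI_l+\cJ_l^*)$. Here $\cI_l$ and $\cJ_l$ are linear isometries of $L^2(\Omega)$ into $\mathcal G$ and $\mathcal H$ respectively. For $x_l\in L^2(\Omega;\R^k)$, we write $x_l=\Sigma_l^{1/2}\hat x_l$, where $\Sigma_l=\E x_lx_l^T$ and $\E\hat x_l\hat x_l^T=I_k$. If $\Sigma_l$ is singular, we complete $\hat x_l$ arbitrarily.

\begin{lemma}\label{lem:iso}
Every design is a configuration of an isometric network, with the same $y_l$. Conversely, every configuration of an isometric network gives a design with the same law of $(a,x_l,y_l)$ in each layer. Hence $V_{p,k}$ is the supremum of $\val_k$ over isometric networks.
\end{lemma}
\begin{proof}
Given a design, identify $G=(G_1,\dots,G_k)$ and $H=(H_1,\dots,H_k)$. Choose isometries with $\cI_l\hat x_{l-1}=G$ and $\cJ_lu_l=H$. Since $x_{l-1}$ is orthogonal to $H_t$ for $t>k$, we get $\cJ_l^*x_{l-1}=\E[x_{l-1}H^T]u_l$. This gives \eqref{eq:design}.

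Conversely, choose an orthonormal $k$-tuple $u_l$ whose span contains the components of $\cJ_l^*x_{l-1}$. Put $G^{(l)}=\cI_l\hat x_{l-1}$ and $H^{(l-1)}=\cJ_lu_l$. For $G^{(0)}$ and $H^{(L)}$, take any orthonormal tuples in $\mathcal G$ and $\mathcal H$. Then \eqref{eq:design} holds with $G^{(l)}$ and $H^{(l-1)}$, and $(a,b,G^{(l)},H^{(l)})$ has the law of $(a,b,G,H)$. Only the joint law within each layer matters in \eqref{eq:V}. The extra variable $U$ lets us realize that law.
\end{proof}

Enumerate the orthonormal product Hermite basis of $L^2(\Omega)$ as $\phi_1,\phi_2,\dots$, so that $\phi_t$ involves no $G_s$ or $H_s$ with $s\ge t$. To do so, start from any list and at each step take its first unused element that qualifies. Define $\cI\phi_t=G_t$ and $\cJ\phi_t=H_t$. The \emph{limit network} is the isometric network with
\[
\bA_l=\sigma(\rho_l\cI+\cJ^*).
\]

\begin{lemma}\label{lem:iterate}
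The limit network has value $V$.
\end{lemma}
\begin{proof}
Its value is at most $V$ by Lemma~\ref{lem:iso}. For the converse, fix a feasible design, and take each $\hat x_l$ to be a function of $(a,b,U,G,H)$.

\emph{The iteration.} Let $\Xi_l^0=(G_l^0,H_l^0)$ consist of $2k$ of the coordinates $N_4,N_5,\dots$. A superscript $t$ on a function in layer $l$ of the design means evaluation at $(a,b,U,\Xi_l^t)$. Define $\Xi_l^t=(G_l^t,H_l^t)$ by
\[
G_l^{t+1}=\cI\hat x_{l-1}^t,\qquad H_{l-1}^{t+1}=\cJ u_l^t\qquad(1\le l\le L),
\]
keeping $G_0^t$ and $H_L^t$ constant in $t$. These vectors are jointly Gaussian and independent of $(a,b,U)$. By induction, each $\Xi_l^t$ is standard.

For $t\ge1$, the function $x_{l-1}^t$ is independent of every element of $\mathcal H$ orthogonal to $H_{l-1}^t$. Its projection on $\mathcal H$ is therefore $\E[x_{l-1}H^T]H_{l-1}^t$, and
\begin{equation}\label{eq:shift}
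\bA_lx_{l-1}^t+\rho_lbe-y_l^t=\sigma\rho_l\Sigma_{l-1}^{1/2}(G_l^{t+1}-G_l^t)+\sigma\E[x_{l-1}H^T](u_l^{t-1}-u_l^t).
\end{equation}

\emph{Late times.} We claim that $\E\,\Xi_l^s(\Xi_l^t)^T=R_l^s$ for all $t>s$, where $0\preceq R_l^0\preceq R_l^1\preceq\dots\preceq I$. The mixed $G$--$H$ blocks always vanish. The two constant blocks equal the identity, and the others vanish at $s=0$.

Two jointly Gaussian standard vectors with cross-covariance $0\preceq R\preceq I$ can be written as $Z+D$ and $Z+D'$, with independent summands and $Z\sim\mathcal N(0,R)$. A vector function $F$ of $(a,b,U,\Xi)$ then has cross-moment $\E mm^T$, where $m=\E[F\mid a,b,U,Z]$. By Jensen's inequality, this matrix increases with $R$ and is at most $\E FF^T$. Taking $F=\hat x_{l-1}$ and $F=u_l$ proves the claim by induction.

It follows that $R_l^s$ converges. For fixed $n$ and $s\to\infty$, the window $(x_l^{s+t},y_l^{s+t})_{1\le t\le n}$ thus converges in law, with second moments. To see this for measurable functions, approximate them in $L^2$ by bounded continuous ones; this is valid because each $\Xi_l^t$ has a fixed law. The limiting sequence is i.i.d.\ conditionally on a $\sigma$-field $\mathcal S$, and each term has the law of $(x_l,y_l)$.

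\emph{Block sums.} Let $n=2TM$, and split the window into $M$ consecutive blocks of length $2T$. Give the first half of each block the sign $+$ and the second half the sign $-$. Define
\[
\cM x_l=\Big(\frac1n\sum_tx_l^t,\ \ \frac1{\sqrt n}\sum_{\text{block }1}\pm x_l^t,\ \dots,\ \frac1{\sqrt n}\sum_{\text{block }M}\pm x_l^t\Big)\in\R^{k(M+1)}.
\]
This configuration has the same objective as the design. The map $\cM$ sends the constant sequence $be$ to $be$, and \eqref{eq:shift} telescopes on each half block. Hence the pre-activations of $\cM x$ differ from $\cM y_l$ by at most $C\sqrt{M/n}\le C/\sqrt T$ in $L^2$.

The pair $(\cM x_l,\cM y_l)$ satisfies the linear inequalities by averaging. Under the limiting law, the conditional law of large numbers gives, in $L^1$ as $M\to\infty$,
\[
\cM x_l\cdot\cM y_l\to\E[x_l\mid\mathcal S]\cdot\E[y_l\mid\mathcal S]+\operatorname{tr}\operatorname{Cov}(x_l,y_l\mid\mathcal S)=\E[x_l\cdot y_l\mid\mathcal S].
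\]
Likewise $|\cM x_l|^2\to\E[|x_l|^2\mid\mathcal S]$, also for $l=0$. These limits satisfy the quadratic and input constraints. By Lemma~\ref{lem:stable}(1), $\err(\cM x)\to0$ when $s$, then $M$, then $T$ tend to infinity. Lemma~\ref{lem:stable}(2) finishes the proof.
\end{proof}

We next describe a way to add Gram coordinates. Let $(g,g',g'')$ be standard normal and independent of $\omega\in\Omega$. A \emph{fluctuation} consists of scalars $\xi_0,\dots,\xi_L$ and $\upsilon_1,\dots,\upsilon_L$ with $\|\upsilon_l\|=1$. Each is a linear combination of $g,g',g''$ with coefficients in $L^2(\Omega)$. Put $\zeta_0=0$ and
\[
\zeta_l=\sigma\rho_l\|\xi_{l-1}\|\,g+\sigma\E[\xi_{l-1}g']\,\upsilon_l,\qquad q_l=\E[\xi_l(\xi_l-\zeta_l)\mid\omega].
\]
We call $q=(q_0,\dots,q_L)$ the \emph{profile} of the fluctuation. Nonnegative multiples of profiles are profiles.

\begin{lemma}\label{lem:complete}
If $x$ is admissible for the limit network and $q$ is a finite sum of profiles, then $V\ge\obj(x)-C\sqrt{\dfc(Q(x)+q)}$.
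\end{lemma}
\begin{proof}
Form $u_l,G^{(l)},H^{(l)}$ as in Lemma~\ref{lem:iso}. For each fluctuation in the sum, take $M$ independent copies of $(g,g',g'')$. For each copy, append the coordinates $\xi_l/\sqrt M$, $\upsilon_l$, $g$ and $g'$ to $x_l$, $u_l$, $G^{(l)}$ and $H^{(l)}$ respectively.

Given $\omega$, the copies are centered and independent. So the enlarged $u_l$ is orthonormal, the matrices in \eqref{eq:design} are block diagonal, and the new coordinates of $y_l$ are $\zeta_l/\sqrt M$. We obtain an admissible design with the same objective. Its tuple $Q$ tends to $Q(x)+q$ in $L^1$ as $M\to\infty$. Apply \eqref{eq:defect} and Lemmas~\ref{lem:stable}(2) and~\ref{lem:iso}.
\end{proof}

\subsection{Gaussian weights}
In this subsection $W_1,\dots,W_L$ are Gaussian, with the same variances as before. The biases and output weights keep their laws. Thus $A_l=\sigma\sqrt{n_l}\,\Gamma_l/n_{l-1}$, where $\Gamma_l$ is a standard Gaussian matrix. We give each neuron a \emph{label} in $\Omega$, and write $F[l]$ for the vector of values of a function $F$ at the labels of layer $l$.

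\begin{lemma}\label{lem:labels}
The labels can be chosen i.i.d.\ with the law of $\Omega$, so that the output weights are $a[L]$ and the biases are $\rho_lb[l]$. Moreover, for every $F\in L^2(\Omega)$,
\[
\|A_lF[l-1]-(\bA_lF)[l]\|\to0,\qquad\|A_l^*F[l]-(\bA_l^*F)[l-1]\|\to0
\]
in probability.
\end{lemma}
\begin{proof}
First choose all $N$-coordinates, using the normal variables behind the output weights and biases where these exist. We generate $G_t$ and $H_t$ in round $t$. At its start, $\phi_1[l],\dots,\phi_t[l]$ are known. Let $\Pi_l^t$ be the projection on their span. Let $v_l^t$ be the Euclidean unit vector obtained from $\phi_t[l]$ by Gram--Schmidt, or $0$ if there is none. Reveal $\Gamma_lv_{l-1}^t$ and $\Gamma_l^Tv_l^t$, and set
\[
G_t[l]=(1-\Pi_l^t)\Gamma_lv_{l-1}^t+\Pi_l^t\gamma,\qquad H_t[l-1]=(1-\Pi_{l-1}^t)\Gamma_l^Tv_l^t+\Pi_{l-1}^t\gamma',
\]
with fresh standard Gaussian vectors $\gamma,\gamma'$. Draw $G_t[0]$, $H_t[L]$, and any vector whose formula has $v=0$, afresh.

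Given the past, the blocks $(1-\Pi_l^{t-1})\Gamma_l(1-\Pi_{l-1}^{t-1})$ are independent standard Gaussian matrices on their subspaces. Splitting them along $v_l^t$ and $v_{l-1}^t$ preserves this property. It also shows that the new label vectors are independent standard Gaussians. So the labels are i.i.d.

For fixed $t$, the law of large numbers gives $\|\sqrt{n_l}\,v_l^t-\phi_t[l]\|\to0$. Up to a vector whose Euclidean length is bounded in probability,
\[
\Gamma_lv_{l-1}^t=G_t[l]+\sum_{s<t}\big(H_s[l-1]\cdot v_{l-1}^t\big)v_l^s.
\]
Hence $A_l\phi_t[l-1]=\sigma\rho_lG_t[l]+\sigma\sum_{s<t}\E[H_s\phi_t]\,\phi_s[l]+o(1)$. Since $\E H_s\phi_t=0$ for $s\ge t$, this is the first claim for $F=\phi_t$. The second follows in the same way from $A_l^*=\sigma\Gamma_l^T/\sqrt{n_l}$. For general $F$, use density, the bounded operator norms and the identity $\E\|F[l]\|^2=\|F\|^2$.
\end{proof}

Let $\cP$ be a finite partition of $\Omega$ into cells of positive measure, determined by the coordinates with index at most $T$. Let $\mathcal C_\cP$ be the set of finite sums of profiles of fluctuations with $\cP$-measurable coefficients. It is a finite-dimensional convex cone. Its dual cone consists of the $\cP$-measurable tuples $\lambda$ with $\sum_l\E\lambda_lq_l\ge0$ for all $q\in\mathcal C_\cP$.

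Resample the part of $A_l$ revealed in the first $T$ rounds, and call the result $\tilde A_l$. Put $A_0=\tilde A_0=0$. The matrices $\tilde A_l$ have the joint law of the $A_l$, are independent of those rounds, and satisfy
\begin{equation}\label{eq:resample}
(1-\Pi_l^T)(A_l-\tilde A_l)(1-\Pi_{l-1}^T)=0,
\end{equation}
where the superscript $T$ denotes the round.

\begin{lemma}\label{lem:SF}
For every $\lambda$ in the dual cone,
\[
\max_{\xi_l\in\R^{n_l},\ \|\xi_l\|\le1}\ \sum_{l=0}^L\big\langle\lambda_l[l]\,\xi_l,\ \tilde A_l\xi_{l-1}-\xi_l\big\rangle\to0\quad\text{in probability}.
\]
\end{lemma}
\begin{proof}
Condition on the first $T$ rounds. Compare $v^T\Gamma\xi+\nu|v||\xi|$ with $|\xi|\,g\cdot v+|v|\,g'\cdot\xi$, where $\Gamma,\nu,g,g'$ are independent standard Gaussians. The variances agree. The first covariance exceeds the second by $(|v||v'|-v\cdot v')(|\xi||\xi'|-\xi\cdot\xi')\ge0$. Sum over layers with $v=\lambda_l\xi_l$ and $\xi=\xi_{l-1}$. After normalization, the $\nu$ terms contribute $O(d^{-1/2})$. So the expected maximum is at most $o(1)$ plus the expected maximum of
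\[
\sum_{l\ge1}\sigma\Big(\rho_l\|\xi_{l-1}\|\langle g_l,\lambda_l\xi_l\rangle+\|\lambda_l\xi_l\|\langle g_{l-1}',\xi_{l-1}\rangle\Big)-\sum_{l\ge0}\langle\lambda_l\xi_l,\xi_l\rangle .
\]
On the neurons of each cell, $g_l$ and $g_l'$ are asymptotically orthonormal. There, decompose $\xi_l$ along these two vectors and a unit vector orthogonal to both. Use the three coefficients to define the variable $\xi_l$ of a fluctuation. Take $\upsilon_l=\lambda_l\xi_l/\|\lambda_l\xi_l\|$, or $\upsilon_l=g$ if this is undefined. Uniformly in $\xi$, the display then equals $-\sum_l\E\lambda_lq_l+o(1)\le o(1)$ in probability. Its maximum is bounded in $L^2$, so the bound also holds in expectation. The original maximum is nonnegative, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:gauss}
For Gaussian weights, $\mu(B)\to V$.
\end{lemma}
\begin{proof}
Evaluate a feasible configuration of the limit network at the labels. By Lemma~\ref{lem:labels} and the law of large numbers, its error tends to $0$ and its objective converges, in probability. Lemmas~\ref{lem:stable} and~\ref{lem:iterate} give $\liminf\mu(B)\ge V$.

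\emph{Fixing a realization.} For the upper bound, fix a refining sequence of partitions $\cP$ that generates the $\sigma$-field of $\Omega$. Let $\mathcal D$ be the linear span of the products of cell indicators with $a,b,\phi_1,\phi_2,\dots$. It contains all $\bA_l\phi_t$ and $\bA_l^*\phi_t$. Take a subsequence along which $\mu(B)$ tends to its upper limit. Along a further subsequence, the following countably many statements hold almost surely:
\begin{itemize}
\item $B-\mu(B)\to0$, and the norms of the data and of the $\tilde A_l$ stay bounded;
\item empirical inner products of elements of $\mathcal D$ converge to their expectations;
\item the limits in Lemma~\ref{lem:labels} hold for every $\phi_t$;
\item the limit in Lemma~\ref{lem:SF} holds for every $\cP$ and a countable dense set of $\lambda$.
\end{itemize}
Fix such a realization.

As in~\cite{KS}, a bounded sequence $X$ in layer $l$ converges \emph{weakly} to $x\in L^2(\Omega)$ if $\langle X,F[l]\rangle\to\langle x,F\rangle$ for all $F\in\mathcal D$. It converges \emph{strongly} if $\|X-F[l]\|\to\|x-F\|$ for all $F\in\mathcal D$. By diagonal arguments, bounded sequences have weakly convergent subsequences, and every $x$ is a strong limit. The inner product of a weakly and a strongly convergent sequence converges to the inner product of the limits. By approximation with the $\phi_t$, the maps $A_l$ and $A_l^*$ preserve strong convergence, and they act on limits as $\bA_l$ and $\bA_l^*$. Hence $A_l$ preserves weak convergence. So does multiplication by a cell indicator.

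\emph{Splitting an optimizer.} Fix $k$. Let $X$ be an optimal feasible configuration of rank $k$, and pass to a weak limit $x$. Then $\obj(X)\to\obj(x)$. Testing the linear inequalities against cell indicators shows that $x$ is admissible. Write $X=\bar X+\xi$, where $\bar X\to x$ strongly and $\xi\to0$ weakly. Fix $\cP$. Along a further subsequence, define $q_l$ on each cell $c$ by
\[
q_l=\lim\ \big\langle\mathbf 1_c[l]\,\xi_l,\ \xi_l-A_l\xi_{l-1}\big\rangle/\mathbb P(c).
\]
The cross terms between $\bar X$ and $\xi$ vanish in the limit. Thus $\E[Q_l(x)\mid\cP]+q_l$ is the limit of the cell averages of $Q_l(X)$, and this tuple has defect zero.

Both $\lambda_l[l]\xi_l$ and $\xi_{l-1}$ tend weakly to $0$, so their projections on the spans of $\phi_1,\dots,\phi_T$ tend to $0$ in norm. By \eqref{eq:resample}, we may replace $A_l$ by $\tilde A_l$ when computing $\sum_l\E\lambda_lq_l$. Apply Lemma~\ref{lem:SF} to each of the $k$ coordinates of $\xi$, after scaling. This shows that the sum is nonnegative for a dense set of $\lambda$, and hence on the whole dual cone. By the bipolar theorem, $q$ lies in the closure of $\mathcal C_\cP$. Lemma~\ref{lem:complete} now gives
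\[
V\ge\obj(x)-C\Big(\sum_l\big\|Q_l(x)-\E[Q_l(x)\mid\cP]\big\|_{L^1}\Big)^{1/2}.
\]
Refining $\cP$ yields $V\ge\obj(x)$. By Lemma~\ref{lem:stable}(3), $\limsup\mu(B)\le V+C/\sqrt k$, and $k$ was arbitrary.
\end{proof}

\subsection{General weights}
Let $S$ be a set of neurons from layers $0,\dots,L$. Let $B_S$ be the value after all weights and biases attached to $S$ are set to zero. In the full network, put
\[
B_S'=\max_{x\text{ feasible}}\big(\obj(x)-\|\mathbf 1_Sx\|^2\big),\qquad\|\mathbf 1_Sx\|^2=\sum_l\|\mathbf 1_Sx_l\|^2.
\]
We write ``w.h.p.'' for ``with probability tending to one''.

\begin{lemma}\label{lem:delete}
For each $\eta>0$ there is $\delta>0$ such that w.h.p., simultaneously for all $|S|\le\delta d$, we have $B_S\le B+\eta$ and $B_S'\ge B-\eta$. The first inequality also holds with both values restricted to rank one.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:stable}(2), the bound \eqref{eq:conc} applies to $B_S$ and $B_S'$, uniformly in $S$. There are at most $\exp(C\delta\log(1/\delta)d)$ sets $S$. By a union bound, it suffices to prove, uniformly in $S$, that
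\[
\mu(B_S')\ge\mu(B)-C\delta-o(1),\qquad\mu(B_S)\le\mu(B)+C\sqrt\delta+o(1).
\]
By \eqref{eq:conc}, each of these follows if the corresponding random inequality holds with probability bounded away from zero.

The number $\mu(B_S')$ depends only on how many neurons $S$ has in each layer. Choose $S$ uniformly with these sizes, independently of the network. On $\mathcal E$, an optimizer $x$ for $B$ satisfies $\E_S\|\mathbf 1_Sx\|^2\le C\delta$. Markov's inequality gives the first bound.

For the second, take an optimizer $x$ for $B_S$ that vanishes on $S$ and is a function of the reduced network only. It is independent of the rows and biases of the neurons in $S$. In the full network, it violates constraints only on $S$, and there by at most $|y_l|$. Independence gives $\E[\|\mathbf 1_Sy_l\|^2\mid x]\le C\delta(1+\|x_{l-1}\|^2)$. So $\mathcal E$ and $\err(x)\le C\sqrt\delta$ hold together with probability at least $1/2-o(1)$. Lemma~\ref{lem:stable}(2) gives the second bound, without changing the rank.
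\end{proof}

Let $\mathcal X_{k,M}$ be the set of rank-$k$ configurations that satisfy the input constraint and have $|x_l|\le M$ at every neuron. This set is deterministic.

\begin{lemma}\label{lem:bounded}
For each $\eta\in(0,1)$ there are $k$ and $M$ such that w.h.p.\ some $x\in\mathcal X_{k,M}$ has $\err(x)\le C\sqrt\eta$ and $\obj(x)\ge B-C\sqrt\eta$.
\end{lemma}
\begin{proof}
Take $\delta$ from Lemma~\ref{lem:delete}. Let $w$ assign weights in $[0,1]$ to the neurons, with total at most $\eta\delta d$. The set $S=\{w>\eta\}$ has size at most $\delta d$, so
\[
\max_{x\text{ feasible}}\Big(\obj(x)-\sum_l\int w|x_l|^2\Big)\ge B_S'-C\eta\ge B-C\eta .
\]
The bracket is affine in $w$ and in the Gram matrix of $(e,x)$. Both range over compact convex sets. By the minimax theorem, a single feasible $x$ satisfies the bound for all $w$. Since $\obj(x)\le B$, this $x$ has $\obj(x)\ge B-C\eta$, and $\|\mathbf 1_Sx\|^2\le C\eta$ for all $|S|\le\eta\delta d$.

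For a large constant $M'$, the set $\{|x|>M'\}$ is of this size. Apply the map $\Psi$ from Lemma~\ref{lem:stable}(3) with $k\ge3/\eta$. Then $\E\err(\Psi x)\le C\sqrt\eta$. For large $M$, we also have
\[
\E\|\mathbf 1_{\{|\Psi x|>M\}}\Psi x\|^2\le C\eta+CM'^4/M^2\le C\eta .
\]
Fix a $\Psi$ that meets both bounds up to a constant. Set the vectors longer than $M$ to zero, and project the input onto the input set. The projection does not increase lengths.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The rate in $k$ follows from Lemmas~\ref{lem:iso} and~\ref{lem:stable}(3). For the convergence, fix $\eta$, and choose $\delta,k,M$ that work for both the given and the Gaussian weights. Define
\[
F=\max_{x\in\mathcal X_{k,M}}\big(\obj(x)-\pi(x)/\sqrt\eta\big),\qquad\pi(x)=\sum_{l\ge1}\int\min\big(\dist(x_l,K(y_l))^2,R^2\big).
\]
We claim that for a large constant $R$, w.h.p.\ $|F-B|\le C\sqrt\eta$ in both models. The lower bound on $F$ is Lemma~\ref{lem:bounded}.

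For the upper bound, let $x$ attain $F$. Comparison with $x=0$ gives $\pi(x)\le C(M+1)$. So the set $S$ where the distance exceeds $R$ has size at most $C(M+1)d/R^2$. For large $R$, this gives $|S|\le\delta d$ and $\|\mathbf 1_Sx\|\le\eta$. Setting $x=0$ on $S$ yields a configuration of the reduced network with error at most $C(\sqrt{\pi(x)}+\eta)$. Therefore
\[
F\le B_S+C\eta+C\sqrt{\pi(x)}-\pi(x)/\sqrt\eta\le B+C\sqrt\eta .
\]
This proves the claim. Since $F$ is bounded in $L^2$, we get $|\E F-\mu(B)|\le C\sqrt\eta+o(1)$ in both models.

Now keep $\eta,k,M,R$ fixed. The integrand of $\pi$ is bounded and Lipschitz. Round all coordinates of $x$ towards zero to a fine grid, which leaves $\exp(O(d))$ configurations. Mollify the integrand in $y$. Replace the maximum by $(\theta d)^{-1}\log\sum_x\exp(\theta d\,\cdot)$, with $\theta$ a large constant. These steps change $\E F$ by an arbitrarily small amount, uniformly in $d$.

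An entry of $\sqrt{n_{l-1}}W_l$ affects one pre-activation, with coefficient $O(d^{-1/2})$. For $j\le3$, the $j$th derivative of each exponent in that entry is thus $O(d^{-j/2})$. The third derivative of the smoothed $F$ is then $O(d^{-5/2})$. There are $O(d^2)$ entries, so Lindeberg's bound is $O(d^{-1/2})$. Hence $\E F$ differs by $o(1)$ between the two models. Letting $\eta\to0$ and using Lemma~\ref{lem:gauss} gives $\mu(B)\to V$.
\end{proof}

The same argument gives a lower bound on the true maximum. Let $x$ be a feasible rank-one configuration of the limit network. Evaluate it at the labels, truncate at a large level $M$, and project the input. With $k=1$, this shows that $F\ge\obj(x)-C\sqrt\eta$ w.h.p.\ for Gaussian weights. The Lindeberg step and the upper bound on $F$ both preserve the rank. So for general weights, almost surely,
\begin{equation}\label{eq:rankone}
\liminf B^{(1)}\ge\obj(x).
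\end{equation}

\section{Proof of the sharp orders}\label{app:order}

We work in the limit network with Xavier initialization. Constants now depend on $\rho$ only. Put $\kappa=\sqrt2\,\sigma=\sqrt{2/3}$, so that $\tau=\varepsilon\kappa^L$. Note that $\E a_\pm=1/4$ and $\E a_\pm^2=1/6$.

Let $z_0=0$ and $z_l=\bA_l(z_{l-1})_++\rho_lb$ be the pre-activations at zero input. They vanish if $p=\infty$. If $p=2$, induction shows that $z_l$ is $\rho_lb$ plus an element of $\mathcal G$, since $\cJ^*$ annihilates functions of $b$ and $\mathcal G$. The variance of that element is $0$ for $l=1$ and $\E z_{l-1}^2/6$ afterwards, so it is bounded uniformly in $l$. Hence $z_l$ is symmetric, has density at most $C$, and satisfies
\begin{equation}\label{eq:small}
\mathbb P(|z_l|\le\delta)\asymp\delta\qquad(0<\delta\le1).
\end{equation}
In both cases $z_l$ is independent of $(a,\mathcal H)$, and so $\E[a(z_L)_+]=0$.

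\subsection{Upper bounds}
For a feasible configuration, put $\dot x_l=x_l-(z_l)_+e$ and $\dot y_l=y_l-z_le=\bA_l\dot x_{l-1}$.

\begin{lemma}\label{lem:growth}
We have $\|\dot x_l\|+\|\dot y_l\|\le C\varepsilon\kappa^l$. In particular, $V_p\le C\tau$.
\end{lemma}
\begin{proof}
The constraints imply a vector form of the incremental inequality of~\cite{LipSDP}:
\[
\dot x\cdot(\dot x-\dot y)=x\cdot(x-y)-x^e(z_+-z)-z_+(x^e-y^e)\le0.
\]
Write $\|\cI^*\dot x_l\|=\alpha_l\|\dot x_l\|$ and $\|\cJ^*\dot x_l\|=\alpha_l'\|\dot x_l\|$. Since $\mathcal G\perp\mathcal H$, we may take $\alpha_l^2+\alpha_l'^2\le1$. From $\|\dot x_l\|^2\le\langle\dot x_l,\bA_l\dot x_{l-1}\rangle$, we obtain
\[
\|\dot x_l\|\le\sigma(\rho_l\alpha_l+\alpha_{l-1}')\|\dot x_{l-1}\|\le\sigma\sqrt{1+\rho_l^2}\,\sqrt{\alpha_l^2+\alpha_{l-1}'^2}\ \|\dot x_{l-1}\|.
\]
The first $l$ of the numbers $\alpha_j^2+\alpha_{j-1}'^2$ sum to at most $l+1$. Their product is therefore at most $(1+1/l)^l<3$. This bounds $\dot x_l$. The remaining claims follow from $\|\bA_l\|\le C$ and $\obj(x)=\langle a,\dot x_L^e\rangle$.
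\end{proof}

For $p=2$, let $D_l=\mathbf 1_{\{z_l>0\}}$, and define the gradients $w_L=a$ and $w_{l-1}=\bA_l^*(D_lw_l)$. By backward induction, $w_l$ is centered and independent of $(b,\mathcal G)$. Hence $\cI^*(D_lw_l)=0$ and $w_{l-1}=\sigma\cJ(D_lw_l)\in\mathcal H$. So $w_l$ is Gaussian for $l<L$, and $\|w_l\|=6^{-(L-l)/2}/\sqrt3$.

\begin{lemma}\label{lem:linear}
If $p=2$, every feasible configuration satisfies $|\obj(x)-\langle w_0,x_0^e\rangle|\le C\varphi(\tau)$.
\end{lemma}
\begin{proof}
Put $r_l=x_l^e-D_ly_l^e=\dot x_l^e-D_l\dot y_l^e$. Telescoping gives $\obj(x)=\langle w_0,x_0^e\rangle+\sum_{l\ge1}\langle w_l,r_l\rangle$. On $K(y)$ we have $\max(0,y^e)\le x^e\le(y^e+|y|)/2$. Therefore
\[
0\le r_l\le\tfrac12\big(|y_l|-\operatorname{sgn}(z_l)\,y_l^e\big)\le\min\big(|\dot y_l|,\ |\dot y_l|^2/|z_l|\big).
\]
The first entry of the minimum comes from the triangle inequality. The second comes from $2|z||y|\le z^2+|y|^2$.

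Let $w=w_l/\|w_l\|$ and $t=\|\dot y_l\|$. Use the first entry where $|z_l|\le\delta|w|$, and the second elsewhere. By independence and the density bound, $\E[w^2;\,|z_l|\le\delta|w|]\le C\delta\,\E|w|^3\le C\delta$. So $\E|w|r_l\le Ct\sqrt\delta+t^2/\delta$. Take $\delta=t^{2/3}$. Together with the trivial bound $t$, this gives $\E|w|r_l\le C\varphi(t)$. By Lemma~\ref{lem:growth}, $t\le C\tau\kappa^{-(L-l)}$. Hence
\[
\sum_{l\ge1}|\langle w_l,r_l\rangle|\le C\varphi(\tau)\sum_{j\ge0}\big(6^{-1/2}\kappa^{-4/3}\big)^j .
\]
The ratio of this series is less than $0.54$.
\end{proof}

\subsection{Lower bounds}

\begin{lemma}\label{lem:lower}
Let $\chi\in L^2(\Omega)$ be nonnegative with $\|\chi\|=1$. Put $r=\sigma\varepsilon(\rho+\chi)$ if $L=1$, and $r=\frac\tau2(1+\rho/\sqrt2)(1+\chi/\sqrt2)$ if $L\ge2$. Then
\[
V_p\ge\tfrac12\,\E\Big[a_+\Big(\sqrt{z_L^2+r^2}-|z_L|\Big)\Big].
\]
\end{lemma}
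\begin{proof}
Define a fluctuation starting from $\xi_0=\varepsilon g'$. For $1\le l<L$, let $\upsilon_l=(g+g')/\sqrt2$ and $\xi_l=m_l\upsilon_l$, where
\[
m_l=\E[\zeta_l\upsilon_l]=\sigma\varepsilon(1+\rho/\sqrt2)\,\kappa^{l-1}.
\]
Let $\upsilon_L=\chi g$, so that $\zeta_L=rg$, and put $\xi_L=\zeta_L/2$. The profile is $q=(\varepsilon^2,0,\dots,0,-r^2/4)$.

Take the rank-one configuration $x_l=(z_l)_+$, but on $\{a>0\}$ replace $x_L$ by $(z_L+\sqrt{z_L^2+r^2})/2$. It is admissible, and $Q(x)+q$ has defect zero. Apply Lemma~\ref{lem:complete}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
(1) Run the limit network forward in rank one from $x_0=\varepsilon w_0/\|w_0\|$. This input maximizes $\langle w_0,x_0^e\rangle$, so Lemma~\ref{lem:linear} gives $|V_2-\varepsilon\|w_0\||\le C\varphi(\tau)$.

Next let $\delta=\min(1,\tau^{2/3})$, and take $\chi$ proportional to the indicator of $\{|z_L|\le\delta\}$. On this event, \eqref{eq:small} gives $r\ge c\tau/\sqrt\delta\ge c\delta$, and therefore $\sqrt{z_L^2+r^2}-|z_L|\ge cr$. Lemma~\ref{lem:lower} yields $V_2\ge c\tau\sqrt\delta=c\varphi(\tau)$. It follows that also $\varepsilon\|w_0\|\le V_2+C\varphi(\tau)\le CV_2$. This proves (1).

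(2) The upper bound is Lemma~\ref{lem:growth}. Lemma~\ref{lem:lower} with $\chi=a_+/\|a_+\|$ gives
\begin{equation}\label{eq:cube}
V_\infty\ge\frac{\sigma\varepsilon}2\Big(\frac\rho4+\frac1{\sqrt6}\Big)\ \text{ if }L=1,\qquad V_\infty\ge\frac\tau4\Big(1+\frac\rho{\sqrt2}\Big)\Big(\frac14+\frac1{\sqrt{12}}\Big)\ \text{ if }L\ge2.
\end{equation}

(3) Let $x$ be feasible. Write $\cI x_0^e=\|x_0^e\|\,g$ with $g\in\mathcal G$ standard, and put $v=a_+/2-a_-\mathbf 1_{\{g>0\}}$. The constraints give $ax_1^e\le\frac12a_+|y_1|+vy_1^e$. Since $a$ is independent of $\mathcal G$,
\[
\E a_+|y_1|\le\sigma\varepsilon\big(\rho\,\E a_++\|a_+\|\big),\qquad\E vy_1^e\le\sigma\|x_0^e\|\big(\rho\,\E vg+\|v\|\big).
\]
Here $\E vg=-1/\sqrt{32\pi}$ and $\|v\|^2=1/8$. The second bound is thus nonpositive when $\rho^2\ge4\pi$, and the first matches \eqref{eq:cube}.
\end{proof}

\subsection{The gap}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
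For $p=2$, apply \eqref{eq:rankone} to the rank-one configuration with $x_0=\varepsilon w_0/\|w_0\|$. By Lemma~\ref{lem:linear}, its objective is at least $V_2-C\varphi(\tau)$.

For $p=\infty$, the number $B^{(1)}\ge0$ is the maximum of the bias-free network, divided by $\sqrt d$. The upper bound on the gap therefore follows from $V_\infty\le C\tau$. The row vector $W_{L+1}\cdots W_{l+1}$ is independent of $W_1,\dots,W_l$, and its law is invariant under sign changes of its coordinates. The contraction inequality thus removes the ReLUs one layer at a time, starting from the last. This gives
\[
\E B^{(1)}\le\frac\varepsilon{\sqrt d}\,\E\|W_{L+1}\cdots W_1\|_{\ell_1}\le\varepsilon\sigma^{L+1}=\frac{2^{-L/2}\tau}{\sqrt3}.
\]
By \eqref{eq:conc}, the same bound holds almost surely for $\limsup B^{(1)}$. For $L\ge2$ it is less than $0.289\,\tau$. For $\rho^2\ge3$, \eqref{eq:cube} gives $V_\infty>0.299\,\tau$. The difference is at least $\tau/100$.
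\end{proof}

\end{document}
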